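# Finding the equilibrium of the stable dynamics model with an $\varepsilon^{-2/3}$ dependence on the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Nesterov–de Palma stable dynamics model on an arbitrary directed network with $m$ arcs and $|W|$ correspondences. The randomized mirror descent of Gasnikov, Dvurechensky, Dorn and Maksimov has complexity proportional to $\varepsilon^{-2}$. The best later bound is proportional to $\varepsilon^{-1}$. We describe a randomized method that finds equilibrium flows and times with relative accuracy $\varepsilon$ in expected time $(m+|W|)^{1+o(1)}(m\varepsilon^{-2/3}+\varepsilon^{-16})$, up to logarithmic factors. When the numbers of origins and of correspondences are of order $m$ and $\varepsilon\ge m^{-1/16}$, this lowers the best known bound from $m^{2+o(1)}\varepsilon^{-1}$ to $m^{2+o(1)}\varepsilon^{-2/3}$. The same improvement holds for directed maximum concurrent flow.

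## 1. Introduction

In [1], the search for an equilibrium in the stable dynamics model [2] was treated as a nonsmooth convex problem whose subgradients are given by shortest paths. The main result there, Theorem 4, bounds the error of randomized mirror descent after $k$ steps by $\tilde O(MR/\sqrt k)$. Here $M$ bounds the stochastic subgradients, $R$ measures the distance to a solution, and a step costs one run of Dijkstra's algorithm. The universal methods later studied in [3] have the same order of convergence.

The primal problem is a minimum-cost multicommodity flow problem, and the strongest bounds come from that literature. Methods with exponential arc lengths remove $M$ and $R$ but keep the factor $\varepsilon^{-2}$ [4–6]. Bienstock and Iyengar [7] obtained $\varepsilon^{-1}$ with more expensive steps, and Sherman [8] did so with nearly linear steps on undirected graphs. For directed graphs, Chen, Graur and Sidford [9] reached time $Sm^{1+o(1)}\varepsilon^{-1}$, where $S$ is the number of origins, and asked whether it can be improved. This is the best bound known to us (see also [10]). High-accuracy methods such as [11] depend far more heavily on the size of the network.

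We obtain the exponent $2/3$ in the leading term. This improves on [9] when $m+|W|\ll S\varepsilon^{-1/3}$ and $\varepsilon\ge m^{-1/16}$. The typical case is a sparse network in which most vertices emit a few correspondences. We assume nothing about planarity, route lengths or the spread of the capacities.

In Section 2 we describe a potential method in the style of [4, 12]. The potential combines an exponential and a logarithm, like the hybrid regularizers of [13]. Comparing the current state with its midpoints with all earlier checkpoints forces the prices to have small quadratic variation.

In Section 3 we use this to keep all dual constraints satisfied to a coarse accuracy $v$, at a cost proportional to $v^{-2}$. Recomputing shortest paths instead of computing them afresh was suggested, without an estimate, in [1]. Our accounting resembles the lazy updates of [14].

In Section 4 the remaining small violations are found by sampling routes from logit distributions, which are rebuilt at a total cost proportional to $v/\varepsilon$. This combines Clarkson's sampling and reweighting [15, 16], exponential weights on routes [17, 18], and random hubs [19]. The choice $v\approx\varepsilon^{1/3}$ balances the two costs. The exponent $2/3$ also occurs in acceleration with a ball oracle [20], and query bounds below $\varepsilon^{-1}$ are known for matrix games [21]. We do not use those results.

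In Section 5 we treat very long routes by single-commodity minimum-cost flows, a standard oracle for such problems [22], and complete the proof. Section 6 compares the bounds.

## 2. A potential method for finding the equilibrium in the stable dynamics model

Let $\Gamma=(V,E)$ be a directed graph with $n$ vertices, none isolated, and $m$ arcs. Arc $e$ has free-flow time $\bar t_e$ and capacity $\bar f_e$. Each correspondence $w=(i,j)\in W$, $i\ne j$, has demand $d_w$. These data are integers in $[1,U]$. Put $N=m+|W|$.

A route of $w$ is any directed walk from $i$ to $j$, and $P_w$ is the set of these routes. We write $|p|$ for the number of arcs of $p$ and $y(p)$ for its length under arc lengths $y$, both counted with multiplicity. In sums over routes, $w$ denotes the correspondence of $p$.

A finitely supported route flow $x\ge0$ creates arc flows $f=\Theta x$ and serves the amounts $g_w=\sum_{p\in P_w}x_p$. Let $X=\{x:g=d\}$. Let $T_w(t)$ be the length of a shortest route of $w$, and let $D(t)=\sum_w d_wT_w(t)$. Consider the problems

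$$\Psi(f)=\langle\bar t,f\rangle\to\min_{f=\Theta x,\ x\in X,\ f\le\bar f},\qquad \Upsilon(t)=-D(t)+\langle\bar f,t-\bar t\rangle\to\min_{t\ge\bar t}.\tag{1}$$

We assume that the first is feasible. Allowing routes to repeat vertices does not change its solutions.

**Theorem 1 [1, 2].** *The equilibria of the model are the pairs $(f_*,t_*)$ of solutions of (1). The optimal values satisfy $\Psi_*+\Upsilon_*=0$.*

For $0<\varepsilon\le1$, we call $(f,t)$ an *$\varepsilon$-equilibrium* if $f\in\Theta X$, $t\ge\bar t$, and

$$f\le(1+\varepsilon)\bar f,\qquad \Psi(f)+\Upsilon(t)\le\varepsilon\Psi_*.$$

We count operations on real numbers, including $\exp$, $\ln$ and random sampling. The notation $\tilde O$ hides powers of $\ln(NU/\varepsilon)$. Set

$$\alpha=\varepsilon/1000,\qquad v=\alpha^{1/3},\qquad \kappa=e^{12\alpha},\qquad L=\lceil C_0\ln(NU/\alpha)\rceil .$$

Let $K$ and $J$ be the least powers of two with $K\ge L^7v/\alpha$ and $J\ge L^8/\alpha^4$, and let $H=J/K$. Here $C_0$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ do not depend on it.

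The method performs a *test* for a budget $1\le B\le2mU^2$. The test returns one of two objects:

* **(a)** $f\in\Theta X$ with $f\le(1+15\alpha)\bar f$ and $\Psi(f)\le(1+15\alpha)B$;
* **(b)** $t\ge\bar t$ with $-\Upsilon(t)\ge B$.

The state of the test is a route flow $x$ and a level $\mu\ge0$. For $l\in\{0\}\cup E\cup W$, define residuals and weights by

$$u_0=\frac{\Psi(f)}B-\kappa\mu,\qquad u_e=\frac{f_e}{\bar f_e}-\kappa\mu,\qquad u_w=\mu-\frac{g_w}{d_w},$$

$$\omega_0=N,\qquad\omega_e=N/m,\qquad\omega_w=1 .$$

Thus $2N\le\sum_l\omega_l\le3N$. Let $\psi(u)=e^u-1$ for $u\ge0$ and $\psi(u)=-\ln(1-u)$ for $u\le0$. The derivative $s=\psi'$ is positive and satisfies $(\ln s)'=\min\{1,s\}$. The potential and the prices are

$$\Phi=\sum_l\omega_l\psi(u_l),\qquad z_l=\omega_ls(u_l),\qquad y_e=\frac{z_e}{\bar f_e}+\frac{z_0\bar t_e}B,\qquad\theta_w=\frac{z_w}{d_w}.$$

The potential is convex, and $\partial\Phi/\partial x_p=y(p)-\theta_w$. Write $Z_+=z_0+\sum_ez_e$ and $Z_-=\sum_wz_w$.

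Let $\delta\in\{\alpha,v\}$. A *$\delta$-push* adds to $x$ a route flow $x^+$ such that $y(p)\le e^{-3\delta}\theta_w$ on its support and no $\ln z_l$ changes by more than $\delta$. A $\delta$-push *along a route* adds the largest admissible amount on that route. This amount is computed in $O(|p|)$ operations. Pushes can only raise $y$ and lower $\theta$.

**Initial state.** *Put $x=0$ and $\mu=0$.*

**Rounds** $b=0,1,2,\dots$

*As long as one of the following moves decreases $\Phi$ by at least $N/J$, make such a move:*

1. *add $\alpha$ to $\mu$;*
2. *multiply $(x,\mu)$ by $1+1/L$;*
3. *replace the state by its midpoint with an earlier checkpoint.*

*Record the resulting state as checkpoint $b$, with prices $z^b$ and potential $\Phi_b$. Then perform Stages 1–3 of Sections 3–5, which change the state only by pushes. The round is called **quiet** if these stages together decrease $\Phi$ by less than $N/J$.*

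*Stop as soon as $\mu\ge L/\alpha$, or after $J$ quiet rounds.*

The first stopping rule will give (a) and the second (b). Bisection on $B$ then gives our main result, which is proved in Section 5.

**Theorem 2.** *There is a randomized method that always returns an $\varepsilon$-equilibrium and has expected running time*

$$\tilde O\Big(N^{1+o(1)}\big(m\,\varepsilon^{-2/3}+\varepsilon^{-16}\big)\Big),\qquad N=m+|W|.$$

We first establish three properties of the potential.

**Lemma 1.** *Let a $\delta$-push, made from an arbitrary vector $u$, decrease $\Phi$ by $G$. With the prices before the push,*

$$G\ge\sum_px_p^+\big(e^{-2\delta}\theta_w-y(p)\big)\ge0,\qquad\sum_l\omega_l|\Delta\ln z_l|\le\frac{6G}\delta,\qquad\|\Delta z\|_1\le\frac{6G}\delta .$$

*For a push along a route, $G\ge\delta^2/6$.*

**Proof.** Convexity at the new point gives $G\ge\sum_px_p^+(e^{-\delta}\theta_w-e^{\delta}y(p))$, which implies the first inequality. Put $A=\sum_px_p^+\theta_w$. Since $\delta\le1/10$, we get $G\ge(e^{-2\delta}-e^{-3\delta})A\ge\delta A/2$.

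During the push, $\max\{\omega_l,z_l\}\,d\ln z_l=z_l\,du_l$. Therefore both measures of movement are at most

$$e^\delta\sum_lz_l|\Delta u_l|=e^\delta\sum_px_p^+\big(y(p)+\theta_w\big)\le3A .$$

In a push along a route, some $\ln z_l$ changes by exactly $\delta$, and $\omega_l\ge1$. □

**Lemma 2.** *Throughout the rounds,*

$$|\ln s(u_l)|\le L,\qquad u_l\ge-4L/\alpha\ \ (l\notin W),\qquad-3NL\le\Phi\le0,\qquad\|z\|_1\le6NL .$$

*Consequently there are $O(LJ)$ rounds and moves, and $O(NL/\delta^2)$ $\delta$-pushes along routes.*

**Proof.** The potential starts at zero and never increases. Also $\mu\le2L/\alpha$ and $\kappa\le2$, which gives the second bound.

Let $M=\max\{L,\max_lu_l\}$. Since $g_w\le\sum_ef_e\le mU(M+4L/\alpha)$, every $u_l$ is at least $-5mUM/\alpha\ge1-e^M$. Hence $\psi(u_l)\ge-M$. If $M>L$, then $0\ge\Phi\ge e^M-1-3NM$, which is impossible. So $1-e^L\le u_l\le L$, and the first and third bounds follow. The fourth follows from $s\le1+\max\{\psi,0\}$ and $\Phi\le0$. □

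Call $[a,b]$ *dyadic* if $a=q2^r$ and $b=(q+1)2^r$ are numbers of checkpoints, with integers $q,r\ge0$. There are at most $L$ possible lengths. Every interval between checkpoints splits into at most $2L$ dyadic intervals.

**Lemma 3.** *At every checkpoint,*

$$e^{-8\alpha}Z_--Z_+\ge\frac{\alpha N}{20L}.\tag{2}$$

*Moreover,*

$$\sum_{[a,b]\ \mathrm{dyadic}}\ \sum_l\max\{\omega_l,z_l^a,z_l^b\}\,\min\Big\{1,\ln^2\frac{z_l^b}{z_l^a}\Big\}=O(NL^2),\tag{3}$$

$$\sum_w\max_bz_w^b=O(NL^3).\tag{4}$$

**Proof.** At a checkpoint, each of the three moves would decrease $\Phi$ by less than $N/J$.

By convexity, move 1 decreases $\Phi$ by at least $\alpha(\kappa e^{-2\alpha}Z_+-e^\alpha Z_-)$. Hence

$$Z_+\le e^{-9\alpha}Z_-+N/(\alpha J).\tag{5}$$

Move 2 decreases $\Phi$ by at least $-L^{-1}\sum_lu_lz_l'$, where $z'$ are the new prices. If $u_l\ge0$, then $u_lz_l'\le eLz_l$ and $\omega_l\le z_l$. If $u_l<0$, then $-u_lz_l'\ge-u_lz_l/2=(\omega_l-z_l)/2$. In both cases $-u_lz_l'\ge\omega_l/2-4Lz_l$. It follows that $Z_++Z_-\ge N/(8L)$. With (5) this gives $Z_-\ge N/(17L)$, and then (2).

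For move 3, take numbers $u<u'$ and put $\ell=\ln(s(u')/s(u))$. We claim that

$$\frac{\psi(u)+\psi(u')}2-\psi\Big(\frac{u+u'}2\Big)\ge\frac1{60}\max\{1,s(u')\}\min\{1,\ell^2\}.\tag{6}$$

The left side decreases as $u$ rises towards $u'$, so we may assume $\ell\le1$. Then $\psi''=s\min\{1,s\}\ge e^{-2}s(u')\min\{1,s(u')\}$ on $[u,u']$. Also $u'-u\ge\ell/\min\{1,s(u')\}$. The left side of (6) is at least $(u'-u)^2\min\psi''/8$, and $8e^2<60$. This proves (6).

For $a<b$, the midpoint of checkpoints $a$ and $b$ has potential greater than $\Phi_b-N/J$. By (6), the inner sum in (3) is therefore at most $30(\Phi_a-\Phi_b)+60N/J$. Over the dyadic intervals of one length these bounds add up to $O(NL)$, by Lemma 2. This proves (3).

Finally, $\big(\sqrt{z_w^a}-\sqrt{z_w^b}\big)^2$ is at most the corresponding term of (3). Split $[0,b]$ into dyadic intervals and apply the Cauchy–Schwarz inequality. This bounds $z_w^b$, for every $b$, by $2L+1$ times the sum of $z_w^0$ and all terms of (3) with $l=w$. Summing over $w$ gives (4). □

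## 3. Lazy recomputation of shortest paths

We keep stored copies $\hat y_e$ and $\hat\theta_w$ of $y_e$ and $\theta_w$. During Stage 1, and only then, a copy is *reset* to the true value whenever the two differ by a factor greater than $e^v$. Call a route *bad* if $\hat y(p)<e^{-5v}\hat\theta_w$. During Stage 1 a bad route has $y(p)\le e^{-3v}\theta_w$, so it admits a $v$-push.

**Stage 1.** *Make the resets required at the checkpoint, and mark the arcs and correspondences concerned. In round 0, initialize and mark all of them.*

*For each marked correspondence, make $v$-pushes along its $\hat y$-shortest route until that route is not bad.*

*For each marked arc, compute the $\hat y$-distances to its tail and from its head, and scan the correspondences once. If the shortest route of the current correspondence through this arc is bad, make a $v$-push along it, recompute the distances, and test the same correspondence again.*

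Resets caused by these pushes create no marks.

**Lemma 4.** *From the end of Stage 1 to the end of the round, every route satisfies*

$$y(p)\ge e^{-7v}\theta_w.\tag{7}$$

*All executions of Stage 1 together take time $\tilde O(mN/v^2+NJ)$.*

**Proof.** Suppose that no route was bad at the end of the previous Stage 1. After the initial resets, every bad route then contains a marked arc or belongs to a marked correspondence. Later resets only raise $\hat y$ or lower $\hat\theta$, so a route that is not bad stays so. Hence no bad route remains at the end of the stage. This gives (7), and further pushes preserve it.

Give a mark on an arc the weight $N/m$, and a mark on a correspondence the weight 1. Apart from $O(N)$ operations per round, the work is $\tilde O(m)$ per push and $\tilde O(m)$ per unit of mark weight. There are $O(NL/v^2)$ pushes. It remains to show that the marks have total weight $\tilde O(N/v^2)$.

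Consider a mark in round $b>0$. Let $a<b$ be the round in which the same quantity was last reset. At least one of the following holds:

* its logarithm moved by more than $v/2$ during Stage 1 of round $a$;
* its logarithms at checkpoints $a$ and $b$ differ by more than $v/2$.

For a fixed quantity, the intervals $[a,b]$ of different marks have disjoint interiors. We also have

$$|\Delta\ln y_e|\le\max\{|\Delta\ln z_e|,|\Delta\ln z_0|\},\qquad\sum_e\omega_e=\omega_0 .$$

Thus the $\omega$-weighted bounds of Lemma 1 and of (3) for $\ln z$ also hold for $\ln y$ and $\ln\theta$, with the mark weights.

By Lemmas 1 and 2, the total weighted movement in all executions of Stage 1 is $O(NL/v)$. So the marks of the first kind have weight $O(NL/v^2)$.

For a mark of the second kind, the logarithm changes by more than $v/(4L)$ across some dyadic subinterval of $[a,b]$. Different marks of one quantity give different subintervals. By (3), these marks have weight $O(NL^4/v^2)$. □

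## 4. Randomized choice of routes

Call a route *cheap* if $y(p)<e^{-3\alpha}\theta_w$. Finding all cheap routes by shortest-path computations would be too expensive, so we sample them. The next lemma, a variant of Dial's loading [17], is proved in the Appendix. The weight of a walk is the product of its arc weights.

**Lemma 5.** *Let the arc weights lie in $(0,\zeta]$, where $4mn\zeta\le1$, and let $c\in V$. In time $\tilde O(m)$ one can find an acyclic subgraph and, for every $j$, the total weight $F(j)$ of its walks from $c$ to $j$. The total weight of all walks from $c$ to $j$ in $\Gamma$ is at most $(1+4mn\zeta)F(j)$. A walk of the subgraph from $c$ to $j$ can then be drawn with probability proportional to its weight, in time $\tilde O(1)$ per arc.*

We keep a *table* for every $h\in\{2,4,\dots,H\}$ and every power of two $\lambda\in[e^{-2L},2e^L]$. It is built at the start and rebuilt after every $H/h$ quiet rounds. The period between rebuilds is an *epoch*.

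Let $Y$ be the sum of the vectors $y$ at the ends of the quiet rounds so far. To build the table, give arc $e$ the weight

$$\zeta e^{-\beta Y_e},\qquad\text{where }\ \zeta=e^{-L},\quad\beta=\frac h{7v\lambda H}.$$

Make each vertex a *hub* independently, with probability $\min\{1,2L/h\}$. For each hub $c$, apply Lemma 5 to $\Gamma$ and to the reversed graph. This gives the weights $F_c^{\rm out}(j)$ of walks from $c$ and $F_c^{\rm in}(i)$ of walks to $c$. For each $w=(i,j)$, store the partial sums over hubs of $F_c^{\rm in}(i)F_c^{\rm out}(j)$.

A *draw* for $w$ chooses a hub with probability proportional to this product, and then samples the two walks and joins them. The draw is void if all the products are zero. It is also stopped and declared void once it exceeds $J$ arcs. So a draw costs $\tilde O(J)$.

**Stage 2.** *For every correspondence and every table, make draws until $3LJ^2$ consecutive draws produce no cheap route. Whenever a cheap route is drawn, make an $\alpha$-push along it.*

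A table with parameter $h$ has at most $Jh/H=Kh$ epochs. Each rebuild has at most $2nL/h$ hubs in expectation, and a hub costs $\tilde O(N)$. Thus all rebuilds take expected time $\tilde O(KnN+JN)$.

A new series of draws starts for every round, table and correspondence, and after every push. By Lemma 2 there are $\tilde O(NJ)$ series, so all draws take time $\tilde O(NJ^4)$.

We use two conditions on the random choices.

**(R1)** Whenever Stage 2 finishes with a correspondence and a table, the probability that one more draw is cheap is at most $1/(3J^2)$.

**(R2)** At every rebuild and for every $w$, consider the routes of $w$ with more than $h/2$ distinct vertices. Those that avoid all hubs carry at most the fraction $1/J$ of their total weight.

A given series of draws violates (R1) with probability at most $e^{-L}$. The bound in (R1) persists until the end of the round, because pushes create no cheap routes. Each route in (R2) avoids the new hubs with probability at most $e^{-L}$. By Markov's inequality, a given instance of (R2) fails with probability at most $Je^{-L}$.

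Suppose that $J$ quiet rounds occur. Let $z^{(k)},y^{(k)},\theta^{(k)}$ be the prices at the end of the $k$-th one, and let $\tilde z,\tilde y,\tilde\theta$ be their averages. Let $\lambda_w$ be the least power of two with $\lambda_w\ge\max_k\theta_w^{(k)}$. By Lemma 2, it is one of the table parameters. Put

$$\eta_w=7v\lambda_wL^2/K .$$

Pushes do not raise $z_w$, so (4) gives

$$\sum_wd_w\eta_w=O(vNL^5/K)=O(\alpha N/L^2).\tag{8}$$

**Lemma 6.** *Under (R1) and (R2), every route with at most $H$ distinct vertices satisfies $\tilde y(p)\ge e^{-3\alpha}\tilde\theta_w-\eta_w$.*

**Proof.** Fix $w$, and put $\lambda=\lambda_w$. Define

$$r_k(p)=\sum_{k'\le k}\big(e^{-3\alpha}\theta_w^{(k')}-y^{(k')}(p)\big),\qquad\rho_h=7v\lambda HL\log_2h .$$

We prove by induction on $h=1,2,4,\dots,H$ that $r_k(p)\le\rho_h$ for all $k\le J$ and all routes with at most $h$ distinct vertices. This suffices, since $\rho_H/J\le\eta_w$. For $h=1$ there are no such routes.

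For $h\ge2$, consider the table with parameters $h$ and $\lambda$. By (7), one quiet round raises $r_k(p)$ by at most $7v\lambda$. Hence $\beta r_k(p)$ rises by at most 1 within an epoch. It rises only if $p$ is cheap at the end of some quiet round of that epoch.

At the start of an epoch, the weight of a route of $w$ is proportional to

$$\nu(p)=\zeta^{|p|}e^{\beta r_k(p)} .$$

Call a route *large* if it has more than $h/2$ distinct vertices, and put

$$\Xi=e^{\beta\rho_{h/2}}+\sum_{p\ \mathrm{large}}\nu(p)\ \ge\ 1 .$$

We have $\sum_p\zeta^{|p|}\le\sum_{q\ge1}(m\zeta)^q\le1$. So initially $\Xi\le2e^{\beta\rho_{h/2}}$, and the induction hypothesis gives $\sum_p\nu(p)\le\Xi$ in every epoch.

There are at most $J$ epochs, so $\beta r_k(p)\le J$ always. Therefore

$$\sum_{|p|>J}(|p|+1)\nu(p)\le\sum_{q>J}(2em\zeta)^q\le1/J.\tag{9}$$

Let $\mathcal M$ be the sum $\sum_cF_c^{\rm in}(i)F_c^{\rm out}(j)$, in the normalization of $\nu$. A route can be split at a hub in at most $|p|+1$ ways, so $\mathcal M\le(J+1)\Xi+1/J\le3J\Xi$.

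We now bound the $\nu$-mass of the large routes whose weight $\nu$ grows during the epoch. They fall into four groups.

* Routes with more than $J$ arcs have mass at most $\Xi/J$, by (9).
* Routes that avoid the hubs have mass at most $\Xi/J$, by (R2).
* Routes that meet a hub but are not formed from the acyclic subgraphs of any hub have mass at most $\big((1+4mn\zeta)^2-1\big)\mathcal M\le\Xi/J$, by Lemma 5.
* Every other route is drawn with probability at least $\nu(p)/\mathcal M$. By (R1), those that are cheap at the end of a given round have mass at most $\mathcal M/(3J^2)\le\Xi/J$. The epoch has $H/h$ quiet rounds.

Thus one epoch multiplies $\Xi$ by at most

$$1+(e-1)\frac{3+H/h}J\le1+\frac{7H}{hJ}.$$

There are $Jh/H$ epochs, so $\Xi\le2e^7e^{\beta\rho_{h/2}}$ at the start of each.

For a simple route with at most $h$ vertices, the inequality $\nu(p)\le\Xi$ now gives $\beta r_k(p)\le\beta\rho_{h/2}+(h-1)L+8$ at the start of each epoch. Within the epoch this rises by at most 1. Hence $r_k(p)\le\rho_{h/2}+hL/\beta=\rho_h$ for all $k$. Removing cycles from a route only increases $r_k$, so the bound holds for non-simple routes as well. □

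## 5. Long routes and recovery of the equilibrium

Call a route *long* if it is simple and has more than $H$ vertices. Define

$$\Pi(z)=\max\Big\{\sum_px_p\big(e^{-5\alpha}\theta_w-y(p)\big):\ x\ge0\text{ on long routes},\ f\le\bar f,\ \Psi(f)\le B,\ g\le d\Big\}.$$

For each admissible $x$, the objective is a linear function of $z$ with coefficients in $[-1,1]$, and pushes do not increase it. In particular, $\Pi$ is convex.

We use the following published result.

**Theorem 3 [23, 24].** *Let a graph have $N$ arcs, with integer capacities and costs of absolute value at most $C$. A minimum-cost circulation in it can be found deterministically in time $N^{1+o(1)}\log^2(2C)$.*

The *network of a hub* $c$ consists of two copies of $\Gamma$ glued at $c$. Both copies of arc $e$ have capacity $\bar f_e$ and the same cost, which lies in $[y_e,e^\alpha y_e]$. For each $w=(i,j)$ there is a return arc from $j$ in the second copy to $i$ in the first. It has capacity $d_w$ and a cost in $[-e^{-3\alpha}\theta_w,-e^{-4\alpha}\theta_w]$. By Lemma 2, the costs can be chosen as integer multiples of a common unit, with multipliers of size $e^{O(L)}$.

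Decompose an optimal circulation into simple cycles. None has positive cost, so each contains a return arc. It contains only one, because passing from the first copy to the second requires visiting $c$. The circulation is therefore a flow on routes through $c$, all of which satisfy $y(p)\le e^{-3\alpha}\theta_w$.

**Stage 3.** *Make each vertex a hub independently, with probability $\min\{1,L/H\}$. For each hub in turn, find an optimal circulation at the current prices, and multiply it by $\alpha/2$ to obtain $x^+$. If $\Psi(\Theta x^+)\le\alpha B$, add $x^+$ and go to the next hub. Otherwise scale $x^+$ down until equality holds, add it, and repeat with the same hub.*

Each addition changes every $u_l$ by at most $\alpha$, so it is an $\alpha$-push. Each repetition raises $u_0$ by $\alpha$, so there are at most $5L/\alpha^2$ repetitions in a round. Over all $O(LJ)$ rounds, Stage 3 takes expected time $\tilde O\big((Kn+J/\alpha^2)N^{1+o(1)}\big)$.

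Before the hubs are drawn, fix a maximizer $x^\circ$ in the definition of $\Pi$ at the current prices, with at most $N+1$ routes. A basic solution has this property. Our last condition is the following.

**(R3)** In every round, each route of $x^\circ$ contains a hub.

It fails in a given round with probability at most $(N+1)e^{-L}$.

**Lemma 7.** *Under (R3), $\Pi(\tilde z)\le8N/(\alpha J)$.*

**Proof.** Let Stage 3 take the prices from $z$ to $z'$ and decrease $\Phi$ by $G$. Assign each route of $x^\circ$ to a hub on it, so that $x^\circ=\sum_cx^c$. The flow $x^c$ is a feasible circulation in the network of $c$.

The last push for $c$ is $\alpha/2$ times an optimal circulation. By Lemma 1 and the choice of costs, it decreases $\Phi$ by at least

$$\frac\alpha2\sum_px_p^c\big(e^{-5\alpha}\theta_w-y(p)\big)$$

at the prices of that moment. The same bound therefore holds with the prices $z'$. Summing over the hubs and using Lemma 1 again, we obtain

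$$G\ge\frac\alpha2\big(\Pi(z)-\|z'-z\|_1\big)\ge\frac\alpha2\Pi(z)-3G .$$

So $\Pi(z')\le\Pi(z)\le8G/\alpha$. In a quiet round $G<N/J$. The claim follows by convexity. □

The averaged prices may still violate the constraints of some long routes. We correct them once, at the end.

**Final correction.** *Put $\vartheta_w=e^{-5\alpha}\tilde\theta_w-\eta_w$ and $\tau=\alpha/L^2$. Discard the correspondences with $d_w\vartheta_w\le\tau$. Start from the prices $z_0=\tilde z_0$, $z_e=\tilde z_e$, $z_w=d_w\vartheta_w$, and define $u$ by $z_l=\omega_ls(u_l)$. Pushes change $u$ by the same increments as before. For each remaining correspondence in turn, make $\alpha$-pushes along its shortest route until that route is not cheap or $z_w\le\tau$.*

**Lemma 8.** *Under (R1)–(R3), the final correction makes at most $N$ pushes and ends with $D(y)\ge Z_+$.*

**Proof.** By Lemma 6, routes with at most $H$ vertices are never cheap during the correction. So the total pushed flow $x^+$ uses only long routes.

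We first bound the change of each $u_l$. For $l\in W$, the value $u_l$ stays in $[-2/\tau,L]$. For $l\notin W$, it starts at $-4L/\alpha$ or higher, by Lemma 2. A push along $p$ requires $y(p)<\theta_w\le e^L$. Hence, before the push, $z_0<Be^L$ and $z_e<Ue^L$ for $e\in p$. So these $u_l$ never exceed $2L$.

Every $u_l$ thus changes by at most $3L^2/\alpha$. This means that $\alpha x^+/(3L^2)$ is admissible in the definition of $\Pi$. By convexity and Lemma 7, the total decrease $G$ of the potential satisfies, at every moment,

$$G\le\sum_px_p^+\big(\vartheta_w-\tilde y(p)\big)\le\frac{3L^2}\alpha\,\Pi(\tilde z)\le\frac{24\alpha^2N}{L^6}.$$

By Lemma 1, there are at most $6G/\alpha^2\le N$ pushes, and the prices move by $O(\alpha N/L^6)$ in the $\ell_1$ norm.

At the end, $d_wT_w(y)\ge e^{-3\alpha}z_w-\tau$ for every remaining correspondence. The same holds trivially for a discarded one, with $d_w\vartheta_w$ in place of $z_w$. Summing and using (8), we get

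$$D(y)-Z_+\ge e^{-8\alpha}\tilde Z_--\tilde Z_+-O(\alpha N/L^2),$$

where $\tilde Z_\pm$ are computed from $\tilde z$. By Lemma 1, each $z^{(k)}$ is within $6N/(\alpha J)$ of its checkpoint in the $\ell_1$ norm. So (2) bounds the right side below by $\alpha N/(20L)-O(\alpha N/L^2)$. This is positive when $C_0$ is large. □

**Proof of Theorem 2.** Consider one test.

*Stopping with $\mu\ge L/\alpha$.* All $u_l$ are at most $L\le\alpha\mu$. Hence

$$f\le(\kappa+\alpha)\mu\bar f,\qquad\Psi(f)\le(\kappa+\alpha)\mu B,\qquad g\ge(1-\alpha)\mu d .$$

Multiply the flow of each correspondence by $d_w/g_w$. Since $(\kappa+\alpha)/(1-\alpha)\le1+15\alpha$, this gives (a).

To carry out this multiplication, we record all pushes. With each state we keep $f$, $g$, and the coefficient with which the pushes of each round enter $x$. Recorded routes are rescaled directly. A recorded circulation is acyclic within each copy of $\Gamma$, because arc costs there are positive. It is rescaled in time $O(N)$: we propagate the new amounts forward from the origins in the first copy, and backward from the destinations in the second, keeping the splitting proportions at each vertex. This costs no more than producing the pushes did.

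*Stopping after $J$ quiet rounds.* Run the final correction for at most $N$ pushes, and check that $D(y)\ge Z_+$. This takes time $\tilde O(mN)$. If the check succeeds, then $t=By/z_0$ satisfies $t\ge\bar t$ and

$$-\Upsilon(t)=\frac B{z_0}\Big(D(y)-\sum_ez_e\Big)\ge B,$$

which is (b). Otherwise we restart the test. By the union bound, (R1)–(R3) fail with probability at most $N(L/\alpha)^{O(1)}e^{-L}\le1/2$. By Lemma 8, the expected number of attempts is at most two.

*Time of an attempt.* Choosing and making the moves 1–3 takes time $\tilde O(NJ^2)$. Adding the costs of the three stages gives expected time

$$\tilde O\big(mN/v^2+KnN^{1+o(1)}+N^{1+o(1)}J^4\big).$$

Here $n\le2m$, both $v^{-2}$ and $K$ are $\tilde O(\varepsilon^{-2/3})$, and $J=\tilde O(\varepsilon^{-4})$. This is the bound of the theorem.

*Bisection.* For $B_1=1$, the vector $t=\bar t$ satisfies (b). For $B_2=2mU^2>\Psi_*$, outcome (b) is impossible by Theorem 1, so the test returns (a). Test $\sqrt{B_1B_2}$, replace the appropriate endpoint, and continue until $B_2\le(1+\alpha)B_1$. This takes $O(L)$ tests. Take $f$ from $B_2$ and $t$ from $B_1$. Since $B_1\le\Psi_*$,

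$$\Psi(f)+\Upsilon(t)\le\big((1+15\alpha)(1+\alpha)-1\big)B_1\le\varepsilon\Psi_* .\qquad\square$$

**Remark 1.** Restarting the method after twice its expected time bound gives termination with probability at least $1-\sigma$, at the price of a factor $O(\ln(2/\sigma))$. The factor $N^{o(1)}$ comes only from Theorem 3.

**Remark 2.** The test does not use the feasibility of (1), only that every correspondence has a route. With $\bar t\equiv1$ and $B=2mU^2$, it either routes the demands with congestion $1+15\alpha$ or proves that they cannot be routed within the capacities. Bisection on a common multiplier of the demands, with denominators cleared, gives a $(1-\varepsilon)$-approximate maximum concurrent flow in any directed graph within the time of Theorem 2.

**Remark 3.** Theorem 2 is consistent with the $\varepsilon^{-2}$ lower bounds for Dantzig–Wolfe methods [25]. Our method may make $\tilde O(N\varepsilon^{-2})$ pushes, but only $\tilde O(N\varepsilon^{-2/3})$ pushes along routes need a search of the graph. The others come from the tables.

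The duality gap controls both objectives in terms of $D(t_*)$, the total travel time at an equilibrium.

**Corollary.** *The output of Theorem 2 satisfies*

$$0\le\Upsilon(t)-\Upsilon_*\le\varepsilon D(t_*),\qquad|\Psi(f)-\Psi_*|\le\varepsilon D(t_*).$$

**Proof.** Put $Q=\langle\bar f,t_*-\bar t\rangle$, so that $D(t_*)=\Psi_*+Q$. We have $\langle t_*,f\rangle\ge D(t_*)$ and $\langle t_*-\bar t,f\rangle\le(1+\varepsilon)Q$. Hence $\Psi(f)\ge\Psi_*-\varepsilon Q$. Both claims now follow from $\Psi(f)+\Upsilon(t)\le\varepsilon\Psi_*$ and $\Upsilon(t)\ge-\Psi_*$. □

## 6. Conclusion

Table 1 lists the bounds for the stable dynamics model at relative accuracy $\varepsilon$. Logarithmic factors and factors $N^{o(1)}$ are omitted.

| Method | General bound | $S,\lvert W\rvert=\Theta(m)$ and $\varepsilon\ge m^{-1/16}$ |
|---|---|---|
| Randomized mirror descent [1] | $m\,(MR/\Psi_*)^2\varepsilon^{-2}$ | depends on $M$ and $R$ |
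| Exponential arc lengths [4, 5] | $mN\varepsilon^{-2}$ | $m^2\varepsilon^{-2}$ |
| Area-convex extragradient [9] | $Sm\,\varepsilon^{-1}$ | $m^2\varepsilon^{-1}$ |
| Theorem 2 | $mN\varepsilon^{-2/3}+N\varepsilon^{-16}$ | $m^2\varepsilon^{-2/3}$ |

**Table 1**

The first bound is already of order $m^2\varepsilon^{-2}$ for $\Theta(m)$ disjoint copies of a fixed congested network. There $M$ and $\Psi_*$ are of order $m$, and $R$ is of order $\sqrt m$.

Theorem 2 does not improve on [9] when there are few origins, when the correspondence matrix is dense, or when $\varepsilon\le m^{-1/15}$. For dense matrices the main obstacle is that each marked arc and each hub requires a scan of all correspondences. We do not know whether an exponent below 1 is possible in these cases.

The result is asymptotic. We have not tried to optimize the exponent 16 or the logarithmic factors, and we make no claim about performance on networks of practical size.

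## Appendix

**Proof of Lemma 5.** Start with $F(c)=1$ and all other labels zero. Repeatedly take an unprocessed vertex $a$ with the largest positive label and declare it processed. For each arc from $a$ to an unprocessed vertex $j$, add $F(a)$ times the weight of the arc to $F(j)$.

The arcs used in this way form an acyclic subgraph, and the final label $F(j)$ is the weight of its walks from $c$ to $j$. With a heap this takes time $\tilde O(m)$. A walk is sampled backward from $j$, choosing each incoming arc in proportion to its contribution to the label.

In one step, the largest unprocessed label grows by a factor of at most $1+m\zeta$. So if $a'$ is processed no earlier than $a$, then $F(a')\le(1+m\zeta)^nF(a)\le2F(a)$. This applies to every arc $(a',a)$ outside the subgraph whose tail is reachable from $c$.

Let $F_q(j)$ be the weight of the walks from $c$ to $j$ with exactly $q$ arcs outside the subgraph, so that $F_0=F$. Let $F(a,j)$ be the weight of the walks from $a$ to $j$ inside the subgraph. Then $F(a)F(a,j)\le F(j)$.

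Suppose that $F_{q-1}\le\gamma F$. Splitting each walk at the head $a$ of its last outside arc gives

$$F_q(j)\le\sum_a2m\zeta\gamma\,F(a)F(a,j)\le2mn\zeta\gamma\,F(j).$$

Hence $F_q\le(2mn\zeta)^qF$, and $\sum_{q\ge0}F_q\le(1+4mn\zeta)F$. □
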